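# Accuracy and Bias of Learning in Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much data a set of qualitative relations is worth when it is imposed on maximum likelihood estimates. Take a Boolean node with $k$ uniformly distributed parents, and $m$ influences or $m$ synergies of arbitrary signs, not concentrated on a few parents. We first show that, at a table where all relations are tight, they divide the squared error of the learned table by $(1+o(1))\pi m/2$. They also multiply the squared error in the strengths of those same relations by $(2/\pi+o(1))2^k/m^2$. For the signs of a noisy-OR gate, which mix influences and synergies, the first factor is about $1.80k^2$. We then show that, when relations are weak, almost all of the remaining error is a bias given by a water-filling rule. We end with inference: a network learned with *correct* relations can give the wrong sign to a query that plain relative frequencies answer correctly.

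## 1 Introduction

Semi-qualitative probabilistic networks (SQPNs) combine numeric assessments with the influences and synergies of qualitative networks [14]. De Campos and Cozman [8] describe two ways to learn from an SQPN and a database. One imposes the relations on maximum likelihood estimates. The other imposes them on Dirichlet priors, and requires the expert to declare how large a database her network is worth. We ask for the value of this last quantity under the first method: how many records do the signs actually replace?

Feelders and van der Gaag [9] observed that maximum likelihood under influences is isotonic regression. They, and Altendorf et al. [1], measured its benefits by experiment. The closest theoretical work is by Han et al. [12], who determine the error of isotonic regression on grids of fixed dimension up to logarithmic factors. A probability table is a grid of side two and growing dimension, where their upper bound exceeds the error of relative frequencies. Biau [3] studies estimation of monotone functions on the Boolean cube under a constraint on their influence, and Dai et al. [7] bound the bias of isotonic regression in one dimension. We know of no sharp result for maximum likelihood on the Boolean cube, and of no analysis for synergies with arbitrary signs.

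Section 2 defines the problem. In Section 3 we show that constraints can only smooth a table by inflating the relations that the expert has asserted, and we prove an approximate converse. In Section 4 these two facts yield the worth of a set of signs, with sharp constants. Section 5 describes the estimate itself, even with a single record per configuration. Finally, Section 6 examines inferences in the learned network.

## 2 Qualitative relations and constrained maximum likelihood

With complete data, learning decomposes over nodes. We thus fix a Boolean node $C$ with parents $A_1,\dots,A_k$, and write $\theta(x)=P(c|x)$ for $x\in\{-1,1\}^k$. Inner products and norms are averages over configurations:
$$\langle f,g\rangle=2^{-k}\sum_x f(x)g(x),\qquad \|f\|_\nu^\nu=2^{-k}\sum_x|f(x)|^\nu,\qquad \|f\|=\|f\|_2 .$$
The functions $\chi_T(x)=\prod_{i\in T}x_i$ form an orthonormal basis.

The expert supplies a family $\mathcal S$ of $m$ distinct sets of one or two parents, each with a sign $\sigma_S=\pm1$. Put $\psi_S=\sigma_S\chi_S$. Let $Q_S(x)$ be the edge or square of configurations that agree with $x$ outside $S$, and let $D_Sf(x)$ be the average of $\psi_Sf$ over $Q_S(x)$.

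An *influence* ($|S|=1$) or an *additive synergy* ($|S|=2$) states that $D_S\theta\ge0$ everywhere. A *product synergy* given $c$ states that $\sigma_S(\theta_{++}\theta_{--}-\theta_{+-}\theta_{-+})\ge0$ on every square $Q_S(x)$. A product synergy given $\overline c$ is the analogous statement about $1-\theta$; in that case we let $\sigma_S$ be the opposite of the stated sign.

Define the convex cone
$$K=\{f: D_Sf\ge0\text{ for all }S\in\mathcal S\},$$
and let $\Pi$ be the projection onto $K$. If $f=\Pi y$, then
$$\langle y-f,f\rangle=0,\qquad \langle y-f,g\rangle\le0\quad\text{for all } g\in K. \tag{1}$$

The *strength* of relation $S$ in $f$ is $\alpha_S(f)=\langle f,\psi_S\rangle$. With uniform parents, the strength of a positive influence is $P(c|A_i=1)-P(c)$, the quantity whose sign is sought in an SQPN inference. Because $\alpha_S(f)$ is the average of $D_Sf$,
$$\|D_Sf\|_1=\alpha_S(f)\quad\text{for } f\in K. \tag{2}$$
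This identity is familiar from the learning of monotone [4] and submodular [10] functions.

Let $d_i$ be the number of synergies that involve $A_i$, and let $\Delta$ be the largest number of relations that involve one parent. Define
$$G=\sum_{\{i,j\}\in\mathcal S}\psi_{\{i,j\}}+\sum_{\{i\}\in\mathcal S}(1+d_i)\psi_{\{i\}},\qquad M=\|G\|^2 .$$
Then $m\le M\le2k^3$, and $D_SG\ge1$ for all $S\in\mathcal S$. We call $\mathcal S$ *separated* if no parent appears both in an influence and in a synergy. In that case $M=m$.

Now draw $N$ independent records with uniform parents from a constant table $\theta^*\equiv p\in(0,1)$, where every relation is tight in every context. Let $y$ be the table of relative frequencies. Let $\hat\theta$ be any global maximizer of the likelihood subject to the relations.

**Definition** The *gain* and the *loss* of the relations are
$$\Gamma=\lim_{N\to\infty}\frac{E\|y-\theta^*\|^2}{E\|\hat\theta-\theta^*\|^2},\qquad
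\Lambda=\lim_{N\to\infty}\frac{\sum_S E\,\alpha_S(\hat\theta-\theta^*)^2}{\sum_S E\,\alpha_S(y-\theta^*)^2}.$$

Thus the relations act as $\Gamma N$ records for the table, and as $N/\Lambda$ records for the strengths. At a fixed table where all relations hold strictly, both limits would be one. Tables with weak but strict relations are treated in Section 5.

The next lemma is an instance of Chernoff's cone approximation [6].

**Lemma 1** *Let $\xi(x)$ be independent standard normal variables, and let $f=\Pi\xi$. Then $\Gamma=1/E\|f\|^2$ and $\Lambda=(2^k/m)\sum_SE\,\alpha_S(f)^2$.*

**Proof** Here $k$ is fixed. Put $s^2=p(1-p)2^k/N$. Then $\xi_N=(y-p)/s$ converges to $\xi$ in distribution, with bounded fourth moments. The estimate minimizes $J(\theta)=\sum_xN_x\,\mathrm{KL}(y(x),\theta(x))$, where $N_x$ counts the records with configuration $x$.

Except with probability exponentially small in $N$, all $N_x$ are within a factor of two of their mean. On this event, $J(\hat\theta)\le J(p)$ and the bounds $2(a-b)^2\le \mathrm{KL}(a,b)\le (a-b)^2/(b(1-b))$ give $\|\hat\theta-p\|=O(\|y-p\|)$. So $f_N=(\hat\theta-p)/s$ has bounded fourth moments.

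For $\theta=p+sg$, each relation reads $D_Sg+O(s\|g\|^2)\ge0$. Hence every limit of feasible points lies in $K$. Conversely, every $g\in K$ is the limit of the points $g+\sqrt s\,G$, which are feasible for large $N$. Finally, $J(p+sg)-2^{k-1}\|\xi_N-g\|^2$ tends to zero in probability, uniformly for bounded $g$. As the projection onto $K$ is unique, $f_N$ converges to $\Pi\xi$ in distribution, and second moments converge too. □

In geometric terms, $2^k/\Gamma$ is the statistical dimension [2] of $K$.

## 3 Smoothing inflates the asserted relations

We start with an inequality that holds for every database. For a separated family, it says that the total increase in strengths is at least the average amount by which the entries have been moved.

**Theorem 1** *For every $y$, we have $\langle \Pi y-y,G\rangle\ge\|\Pi y-y\|_1$.*

**Proof** As $D_SG\ge1$, we have $G+\eta\in K$ whenever $|\eta|\le1$. Apply (1) to $g=G-\mathrm{sgn}(\Pi y-y)$. □

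The idea of testing against the sign of the noise appears in [12], where it is applied to a single antichain.

**Example 1** Take two positive influences, equal counts, and frequencies $0.4, 0.2, 0.4, 0.8$ at $x=(-,-),(+,-),(-,+),(+,+)$. The estimate is $0.3, 0.3, 0.4, 0.8$. Entries move by $0.05$ on average, and the strength of the first influence doubles from $0.05$ to $0.10$.

Our main tool is a converse: a function in $K$ can correlate with noise only to the extent that its relations are strong.

We use the following moment inequality. Let $F$ be a function of independent variables, let $F^{(j)}$ be obtained by resampling the $j$th variable, and let $\nu\ge2$. Then
$$\|F-EF\|_{L^\nu}^2\le b_\nu\sum_j\|F-F^{(j)}\|_{L^\nu}^2, \tag{3}$$
where $b_\nu$ depends only on $\nu$. This follows from Burkholder's square function inequality [5] and the triangle inequality in $L^{\nu/2}$, because the $j$th martingale difference of $F$ is a conditional expectation of $F-F^{(j)}$.

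**Lemma 2** *Fix an integer $q\ge1$ and $B\ge1$. Let $(w_S)$ be a probability vector on $\mathcal S$ such that $\rho_i=\sum_{S\ni i}w_S\le\rho\le1$ for all $i$, and put $W=\sum_Sw_S\psi_S$. Let $\xi(x)$ be independent variables with mean zero, put $\mu(x)=E|\xi(x)|$, and suppose*
$$\mu(x)\ge1/B,\qquad E|\xi(x)|^{4q}\le B,\qquad \|\mu-1\|_{4q}\le B\sqrt\rho .$$
*Then there is a random variable $Z\ge0$ with $EZ^2=O(\rho^q)$ such that, simultaneously for all $f\in K$,*
$$\langle\xi,f\rangle\le(1+\rho^{1/4})\langle W,f\rangle+Z\|f\|. \tag{4}$$
*Implied constants depend only on $q$ and $B$.*

**Proof** We first cancel most of the noise against the edges and squares on which it violates a relation. This is a fractional version of the matchings of violated pairs used in monotonicity testing [11]. We then dispose of the residual through (2). Put $\nu=4q$, and write $[r]=(E\|r\|_\nu^\nu)^{1/\nu}$ for a random function $r$. Note that $\sum_i\rho_i^2\le2\rho$ and $\sum_Sw_S^2\le\rho$.

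*Step 1: cancellation.* Let $U_\pm(x)=2\max(\pm\xi(x),0)/\mu(x)$. These variables are nonnegative, with mean one and bounded $\nu$th moments. Define
$$\lambda_S(x)=\prod_{z\in Q_S(x)}U_{-\psi_S(z)}(z),\qquad r=\xi+\sum_Sw_S\psi_S(\lambda_S-1).$$
We have $Er(x)=0$. The function $\lambda_S$ is nonnegative and constant on each $Q_S(x)$, so $\langle\psi_S\lambda_S,f\rangle=\langle\lambda_S,D_Sf\rangle\ge0$ for $f\in K$. Therefore
$$\langle\xi,f\rangle\le\langle W,f\rangle+\langle r,f\rangle. \tag{5}$$

*Step 2: size of the residual.* We claim that
$$[r]=O(\sqrt\rho),\qquad E\langle r,\chi_T\rangle^2=O(2^{-k})\quad\text{for every }T. \tag{6}$$
Let $\lambda'_S(x)$ be the product $\lambda_S(x)$ without its factor at $z=x$. Let $F_\pm(x)$ be the sum of $w_S(\lambda_S'(x)-1)$ over those $S$ with $\psi_S(x)=\pm1$. For $\psi=\pm1$ we have $\psi U_{-\psi}=(\psi|\xi|-\xi)/\mu$, and so
$$r=\frac{\mu-1}{\mu}\,\xi+\Big(\frac{|\xi|}{\mu}-1\Big)W+U_-F_+-U_+F_- .$$

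The first term has norm $O(\sqrt\rho)$ by assumption. Changing $x_i$ changes $W$ by at most $2\rho_i$, so (3) gives $\|W\|_\nu=O(\sqrt\rho)$; this bounds the second term.

For fixed $x$, the variables $F_\pm(x)$ have mean zero and are independent of $\xi(x)$. Resampling the noise at the neighbour of $x$ in direction $i$ changes them by $O(\rho_i)$ in $L^\nu$. Resampling it at the corner of a square $Q_S(x)$ opposite to $x$ changes them by $O(w_S)$. No other configuration matters. So (3) gives $\|F_\pm(x)\|_{L^\nu}=O(\sqrt\rho)$, which proves the first claim.

Resampling $\xi(z)$ affects $\lambda_S$ only on the at most four points of $Q_S(z)$, and the weights $w_S$ add to one. It therefore changes $\langle r,\chi_T\rangle$ by $O(2^{-k})$ in $L^2$. There are $2^k$ choices of $z$, and (3) gives the second claim.

*Step 3: removal of the residual.* The operator $f\mapsto\psi_SD_Sf$ does not increase any norm $\|\cdot\|_\nu$. It fixes $\chi_T$ if $S\subseteq T$ and sends it to zero otherwise. Hence
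$$Lf=\sum_S2^{|S|}w_S\psi_SD_Sf$$
defines a self-adjoint operator of norm at most $4$ in each of these norms, with eigenvalues $\ell(T)=\sum_{S\subseteq T}2^{|S|}w_S$. For a uniformly random $T$, the mean of $\ell(T)$ is one, and adding or removing $i$ changes $\ell(T)$ by at most $4\rho_i$. By (3) and (6),
$$E\|(I-L)^qr\|^2=\sum_T(1-\ell(T))^{2q}E\langle r,\chi_T\rangle^2=O(\rho^q).$$

Write $r=Lv+(I-L)^qr$, where $v=\sum_{j=0}^{q-1}(I-L)^jr$ satisfies $[v]=O(\sqrt\rho)$. Put $\tau=\rho^{1/4}/4$. Split $v=v'+v''$, where $v'$ keeps the entries of absolute value at most $\tau$. Then
$$E\|Lv''\|^2\le16\,\tau^{2-\nu}[v]^\nu=O(\rho^q).$$
For $f\in K$, identity (2) gives
$$\langle Lv',f\rangle\le\tau\|Lf\|_1\le4\tau\sum_Sw_S\alpha_S(f)=\rho^{1/4}\langle W,f\rangle .$$
Together with (5), this proves (4) with $Z=\|Lv''+(I-L)^qr\|$. □

## 4 The worth of a set of signs

From here on, limits are taken as $m\to\infty$, and we assume
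$$\Delta\le m^{1-\gamma}\quad\text{for a fixed }\gamma\in(0,1]. \tag{7}$$
This covers influences from all parents, and synergies along any regular graph. Some such assumption is needed. If all relations are synergies with $A_1$, then $K$ contains every function that ignores $x_1$, and $\Gamma\le2$.

Put $\kappa=\sqrt{2/\pi}$, the mean absolute value of a standard normal variable.

**Theorem 2** *Under (7), for any choice of signs and of types of synergy,*
$$(1-o(1))\frac{\pi m}{2}\le\Gamma\le\frac\pi2(\sqrt M+1)^2,\qquad
\Big(\frac2\pi-o(1)\Big)\frac{2^k}{mM}\le\Lambda\le\Big(\frac2\pi+o(1)\Big)\frac{2^k}{m^2}.$$
*In particular, every separated family that satisfies (7) has*
$$\Gamma\sim\frac{\pi m}{2},\qquad \Lambda\sim\frac{2}{\pi}\,\frac{2^k}{m^2}.$$

**Proof** Let $f=\Pi\xi$ as in Lemma 1. Apply Lemma 2 to $\xi/\kappa$, with uniform weights, $\rho=m^{-\gamma}$ and $q\ge2/\gamma$. We have $\|W\|=m^{-1/2}$ and $EZ^2=O(m^{-2})$. As $\|f\|^2=\langle\xi,f\rangle$, inequality (4) gives $\|f\|\le\kappa((1+\rho^{1/4})m^{-1/2}+Z)$. Thus
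$$\sum_SE\,\alpha_S(f)^2\le E\|f\|^2\le(1+o(1))\kappa^2/m .$$
This is the lower bound on $\Gamma$ and the upper bound on $\Lambda$.

Theorem 1 gives $\langle f-\xi,G\rangle\ge\|\xi\|_1-\|f\|$, so $E\langle f,G\rangle\ge\kappa-E\|f\|$. As $G$ lies in the span of the $\psi_S$,
$$\langle f,G\rangle\le\Big(M\sum_S\alpha_S(f)^2\Big)^{1/2}\le\sqrt M\,\|f\|.$$
It follows that $E\|f\|\ge\kappa/(\sqrt M+1)$ and $\sum_SE\,\alpha_S(f)^2\ge(\kappa-o(1))^2/M$. These are the other two bounds. □

So each sign in a separated family is worth $\pi/2$ copies of the database. Its direction does not matter, nor does it matter whether it is an influence, an additive synergy or a product synergy. The cones of monotone and of submodular functions on the cube have statistical dimensions asymptotic to $(2/\pi)2^k/k$ and $(4/\pi)2^k/k^2$. For all families in the theorem, separated or not, the gain is polynomial in $k$ and the loss is exponential.

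When influences and synergies share parents, their contributions need not add up. We settle the case where all influences are positive and all pairs have synergies of one common sign. A noisy-OR gate has this pattern, with negative additive synergies.

Let $X$ be standard normal. Let $z_0\approx0.840$ be the positive solution of $E\max(X,z_0)^2=1$. Put $\phi(z)=\max(z,z_0)^2$ and $V=\mathrm{Var}\,\phi(X)\approx0.872$.

**Theorem 3** *With $k$ positive influences and $\binom k2$ synergies of a common sign, $\Gamma\sim\pi k^2/(2V)$.*

**Proof** The isometry $f(x)\mapsto-f(-x)$ preserves influences and reverses synergies, so we may take all signs positive. Let $f=\Pi\xi$ and $u(x)=k^{-1/2}\sum_ix_i$. Under uniform $x$, the variable $u$ converges to $X$ in distribution and in all moments.

To bound $\|f\|$ from above, apply Lemma 2 to $\xi/\kappa$ with uniform weights on the pairs, $\rho=2/k$ and $q=3$. Here $W=(u^2-1)/(k-1)$. Choose $z_k>0$ so that $\phi_k=\max(u,z_k)^2$ has average one. Then $z_k\to z_0$ and $\|\phi_k-1\|^2\to V$.

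The function $u^2-\phi_k$ has average zero. It is nonnegative where $u\le-z_k$ and nonpositive elsewhere. As $f$ is monotone, its average over a level set of $u$ is nondecreasing in $u$. Hence $\langle u^2-\phi_k,f\rangle\le0$, and
$$\langle W,f\rangle\le\frac{\|\phi_k-1\|\,\|f\|}{k-1}.$$
Now (4) gives $E\|f\|^2\le(\kappa^2V+o(1))/k^2$.

To bound $\|f\|$ from below, let $\tilde\phi$ be the convolution of $\phi$ with a smooth density of small support around zero. It is convex and nondecreasing, and $\tilde\phi''$ is Lipschitz and bounded by some $b$. Let $\omega(x)$ be the minimum of $\tilde\phi''$ within distance $4/\sqrt k$ of $u(x)$, and define
$$g=k(\tilde\phi(u)-1)+b\sum_ix_i+\omega\,\mathrm{sgn}\,\xi .$$
For a pair $S$, applying $D_S$ to the first term yields a second difference quotient of $\tilde\phi$ with step $2/\sqrt k$. This is at least the maximum of $\omega$ on the square in question, so $g$ satisfies all synergies. It satisfies all influences because $\tilde\phi$ is nondecreasing and $0\le\omega\le b$. So $g\in K$, and (1) gives $\langle\xi,g\rangle\le\|f\|\,\|g\|$.

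For every $\xi$ we have $\|g\|\le k(\|\tilde\phi(X)-1\|_{L^2}+o(1))$. Moreover,
$$E\langle\xi,g\rangle=\kappa\langle\omega,1\rangle\to\kappa E\tilde\phi''(X)=\kappa E[(X^2-1)\tilde\phi(X)],$$
by Gaussian integration by parts. As the support shrinks, $\tilde\phi(X)\to\phi(X)$ in $L^2$. The variable $X^2-\phi(X)$ has mean zero and vanishes outside the region where $\phi$ is constant, so $E[(X^2-1)\phi(X)]=V$. We conclude that $\liminf kE\|f\|\ge\kappa\sqrt V$. □

The synergies alone have gain asymptotic to $\pi k^2/4$. Adding just $k$ influences multiplies this by $2/V\approx2.29$.

## 5 Weak relations and small databases

We now describe the estimate itself, for tables that are not constant. A database is *balanced* if it has $n\ge1$ independent records for each configuration, so that $N=n2^k$. With influences only, $\Pi y$ is then exactly the maximum likelihood estimate [9, 13]. With additive synergies it is the constrained least squares estimate.

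Let $\mu_n=E|\mathrm{Bin}(n,p)/n-p|$.

**Theorem 4** *Let $\mathcal S$ be a separated family of influences and additive synergies that satisfies (7). Fix $B_0>2$. Suppose that a balanced database is drawn from*
$$\theta^*=p+\sum_Sa_S\psi_S,\qquad 0\le a_S\le\frac{B_0}{m\sqrt n},\qquad \frac1{B_0}\le\theta^*\le1-\frac1{B_0}.$$
*Let $t$ solve $\sum_S\max(t-a_S,0)=\mu_n$. Then, uniformly in $n$,*
$$E\Big\|\Pi y-p-\sum_S\max(a_S,t)\,\psi_S\Big\|^2=O\big(m^{-\gamma/4}\big)\,\frac{\mu_n^2}{m}.$$

In words, the estimate raises the weakest relations to a common level $t$. The total strength it adds is the mean absolute error of one relative frequency. This bias has squared norm at least $\mu_n^2/m$, so it accounts for all but a vanishing fraction of the error.

**Proof** The variables $\sqrt n\,(y(x)-\theta^*(x))$ have bounded moments of each order and variances bounded away from zero. By Hölder's inequality their mean absolute values are also bounded away from zero. In the same way $\mu_n=\Theta(n^{-1/2})$.

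As $K$ is a cone that contains the constants, we may subtract $p$ from all tables and divide all quantities by $\mu_n$. In these units $y=h+\xi$, where $h=\sum_Sa_S\psi_S$ and $a_S=O(1/m)$. The numbers $w_S=\max(t-a_S,0)$ form a probability vector, and
$$w_S\le t\le\max_{S'}a_{S'}+1/m=O(1/m).$$
So $\|W\|=O(m^{-1/2})$, and we may take $\rho$ to be a constant multiple of $m^{-\gamma}$.

The monotone coupling of two binomial variables gives $|\mu(x)-1|\le2|h(x)|$, and (3) gives $\|h\|_{4q}=O(\sqrt\rho)$. Thus Lemma 2 applies with $q\ge2/\gamma$. For $f=\Pi y$ it yields
$$\langle\xi-W,f\rangle\le R\|f\|,\qquad R=\rho^{1/4}\|W\|+Z,\qquad ER^2=O(\sqrt\rho/m).$$

Put $g=h+W+t\,\mathrm{sgn}\,\xi$. As the family is separated, $D_S(h+W)=\max(a_S,t)\ge t$, and so $g\in K$. We have $\|g\|=O(m^{-1/2})$ and $\langle W,h+W\rangle=t$. The latter gives
$$E\langle\xi-W,g\rangle=t\langle\mu-1,1\rangle-tE\langle W,\mathrm{sgn}\,\xi\rangle=O(\sqrt\rho/m).$$
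By (1),
$$\|f-g\|^2\le\langle y-g,f-g\rangle\le R\big(\|f-g\|+\|g\|\big)-\langle\xi-W,g\rangle+t\|f-g\|.$$
Put $\delta^2=E\|f-g\|^2$. Taking expectations and using the Cauchy–Schwarz inequality,
$$\delta^2\le O(\rho^{1/4}m^{-1/2})\,\delta+O(\rho^{1/4}/m).$$
Hence $\delta^2=O(\rho^{1/4}/m)$. Finally, $\|g-h-W\|\le t=O(1/m)$. □

## 6 Inferences with the learned network

### 6.1 Correct relations, wrong answers

An inference averages over many entries of a table. Independent errors cancel in such an average, whereas the bias of Theorem 4 survives. This can decide a trade-off between two paths.

Take uniform roots $A_1,\dots,A_k$, each with a positive influence on $C$. Let $p=1/2$ and $\beta=\mu_n/k$. Add a node $Q$ with parents $C$ and $A_1$, and known numeric assessments
$$P(q|c,x_1)=\tfrac34-\tfrac\beta2x_1,\qquad P(q|\overline c,x_1)=\tfrac14-\tfrac\beta2x_1 .$$
Only the table of $C$ is learned. Its true value is $\theta^*=\frac12+\frac\beta2\sum_ix_i$, which lies in $[1/4,3/4]$ and satisfies every asserted relation strictly. The query is the sign of $P(q|e)-P(q)$, where $e=\{A_1=1\}$.

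**Theorem 5** *The true sign is negative. For large $k$ and a balanced database with any $n\ge1$, with probability $1-\exp(-\Omega(2^k/k^2))$, relative frequencies give a negative sign and constrained maximum likelihood gives a positive sign. Nevertheless,*
$$E\|\hat\theta-\theta^*\|^2\le\frac{1+o(1)}{k}\,E\|y-\theta^*\|^2 .$$

**Proof** Write $\alpha$ for $\alpha_{\{1\}}$. With table $\theta$ we have $P(q|e)-P(q)=(\alpha(\theta)-\beta)/2$. Also $\alpha(\theta^*)=E\alpha(y)=\beta/2$.

Theorem 4 applies with $t=3\beta/2$. By symmetry all influences in $\hat\theta$ have the same expected strength, so $k(E\alpha(\hat\theta)-t)^2=o(\mu_n^2/k)$. That is, $E\alpha(\hat\theta)=(3/2+o(1))\beta$.

Isotonic regression preserves averages, and $y\le y'$ implies $\Pi y\le\Pi y'$ [13]. Changing the value of $C$ in one record therefore changes $\hat\theta$ by exactly $1/N$ in $\|\cdot\|_1$. So it changes each of $\alpha(\hat\theta)$ and $\alpha(y)$ by at most $1/N$. By McDiarmid's bounded differences inequality, each of these deviates from its mean by $\beta/4$ or more with probability at most $2\exp(-N\beta^2/8)$. Note that $N\beta^2=\Theta(2^k/k^2)$.

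For the last claim, Theorem 4 gives $E\|\hat\theta-\theta^*\|^2\sim\mu_n^2/k\le1/(4nk)$, while $E\|y-\theta^*\|^2\sim1/(4n)$. □

The constrained Imprecise Dirichlet Model of [8] avoids this error. Its estimates are the tables $(s_p\theta_0+ny)/(s_p+n)$, where $s_p$ is the prior size and $\theta_0$ ranges over tables that satisfy the relations. Constant tables $\theta_0$ are among these. So whenever $\alpha(y)<\beta$, the answer is negative or ambiguous. De Campos and Cozman object to hard constraints because the expert may be mistaken; Theorem 5 gives an objection that applies when she is right.

### 6.2 Calibrating the strengths

The loss is due to the estimator, and a few linear constraints remove it. Suppose that all $k$ parents have signed influences, that $\theta^*\in K$, and that the database is balanced. Put $\epsilon=\sqrt{k/N}$ and
$$K_y=\{f\in K:\ 0\le f\le1,\ \ |\langle f-y,\chi_T\rangle|\le\epsilon\text{ for all }|T|\le1\}.$$
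When $K_y$ is nonempty, let $\tilde\theta$ be its closest point to $y$.

**Theorem 6** *With probability $1-O(e^{-k})$, the estimate $\tilde\theta$ exists, $\|\tilde\theta-\theta^*\|\le\|y-\theta^*\|$, and every influence has its strength estimated within $2\epsilon$. If $\theta^*$ is constant, then also $\|\tilde\theta-\theta^*\|^2\le2k(k+1)2^{-k/2}/n$.*

**Proof** By Hoeffding's inequality, with the stated probability $\theta^*\in K_y$ and $\max_x|y(x)-\theta^*(x)|\le\sqrt{k/n}$. The bound on strengths holds because both tables lie in $K_y$. As $K_y$ is convex,
$$\|\tilde\theta-\theta^*\|^2\le\langle y-\theta^*,\tilde\theta-\theta^*\rangle,$$
which gives the bound on the norm.

Now let $\theta^*$ be constant. Averaging over one coordinate at a time, and using (2),
$$\|\tilde\theta-\theta^*\|_1\le|\langle\tilde\theta-\theta^*,1\rangle|+\sum_i\|D_{\{i\}}\tilde\theta\|_1\le2(k+1)\epsilon .$$
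So the inner product above is at most $2(k+1)\epsilon\sqrt{k/n}$. □

At a constant table, this error is exponentially smaller than that of maximum likelihood. For large $k$, the calibrated estimate also answers the query of Theorem 5 correctly, because $\epsilon=o(\beta)$.

## 7 Conclusion

The results of this paper fall into three groups.

First, we have computed the worth of qualitative relations under maximum likelihood. At a constant table, $m$ separated and well-spread signs multiply the effective size of the database by about $\pi m/2$. The signs of a noisy-OR gate multiply it by about $1.80k^2$.

Second, we have identified the cost. Noise is exchanged for a bias that inflates the weakest asserted relations, and the error in their strengths grows by an exponential factor.

Third, we have shown that this bias can reverse a qualitative inference even when every assessment is correct. For influences, calibration against the empirical strengths controls it.

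Our sharp results are asymptotic in the number of relations, and they assume uniformly distributed parents. For arbitrary signs on overlapping influences and synergies, we have only placed the gain between the orders $m$ and $M$. For a fully signed node these are $k^2$ and $k^3$. Theorem 3 attains the first, and we do not know whether some other pattern of signs has a gain of larger order.

## References

[1] E. E. Altendorf, A. C. Restificar, and T. G. Dietterich. Learning from sparse data by exploiting monotonicity constraints. *UAI*, 2005.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3:224–294, 2014.

[3] G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.

[4] N. H. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43:747–770, 1996.

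[5] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

[6] H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578, 1954.

[7] R. Dai, H. Song, R. F. Barber, and G. Raskutti. The bias of isotonic regression. arXiv:1908.04462, 2019.

[8] C. P. de Campos and F. G. Cozman. Belief updating and learning in semi-qualitative probabilistic networks. *UAI*, 153–160, 2005. arXiv:1207.1367.

[9] A. Feelders and L. C. van der Gaag. Learning Bayesian network parameters with prior knowledge about context-specific qualitative influences. *UAI*, 2005.

[10] V. Feldman, P. Kothari, and J. Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. *COLT*, 2013.

[11] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

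[12] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47:2440–2471, 2019.

[13] T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[14] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44:257–303, 1990.
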